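\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem*{hyp}{Hypothesis KS}

\newcommand{\Rr}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\su}{\operatorname{sum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finding Overlapping Dense Clusters at the Optimal Degree\\ via a ``Localized'' Nuclear Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oymak and Hassibi \cite{OH} showed that disjoint dense clusters can be found by a ``low rank $+$ sparse'' decomposition. They asked what can be done when the $t$ clusters overlap, so that the target matrix can have rank $2^t-1$, and when the graph is sparse. We treat both questions together. Let $\Rr$ be the set of pairs covered by $t$ \emph{arbitrary} clusters, and let edges appear with probability $p$ on $\Rr$ and $q$ elsewhere. We recover $\Rr$ with $o(|\Rr|)$ errors whenever $\sqrt{|\Rr|/t}\gg\sqrt{np}/(p-q)$, which is the familiar condition for disjoint clusters. The algorithm solves $O(\log t)$ semidefinite programs in time $2^{O(t)}\poly(n)$, which is polynomial when $np=O(\log n)$. If $\Rr$ has constant density, an average degree of order $t$ suffices. This is optimal, whereas nuclear norm bounds need degree $t^{2-o(1)}$. Consequently, a matrix of Boolean rank $t$ can be completed to any fixed accuracy from $O(nt)$ noisy entries. A second algorithm handles unknown and unequal cluster densities at degree $O(t)$. Under the Kesten--Stigum conjecture, the error rate of the first algorithm is optimal among efficient algorithms up to a logarithmic factor.
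\end{abstract}

\section{Introduction}
Convex methods for graph clustering rest on the fact that a disjoint union of $t$ cliques has an adjacency matrix of rank $t$. Ames and Vavasis \cite{AV} used the nuclear norm $\|\cdot\|_\star$ to find planted cliques. Building on \cite{CLMW,CSPW}, Oymak and Hassibi \cite{OH} treated missing and extra edges as a sparse perturbation and solved programs of the form
\begin{equation}
\min_{L,S}\ \|L\|_\star+\la\|S\|_1\quad\text{subject to}\quad L+S=A,
\end{equation}
where $A$ is the adjacency matrix. If the edge probability is $p$ inside the clusters and $q$ outside, methods of this kind find disjoint clusters once their size is large compared with
\begin{equation}\label{k0}
k_0=\frac{\sqrt{np}}{p-q}.
\end{equation}
See \cite{OH} for constant $p,q$, and \cite{CX,GV} for sparser graphs.

The low rank structure disappears when clusters intersect. The indicator matrix $R$ of the set $\Rr$ of covered pairs is then a Boolean OR of $t$ rank one matrices, and its rank can be $2^t-1$. Oymak and Hassibi pointed this out and asked for a different approach. They also asked about graphs whose degree is as small as $\log n$.

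Later work on overlaps mostly assumes additional structure. In mixed membership models \cite{AGHK,HS,MV}, memberships are random and act additively, so the expected adjacency matrix has rank $t$ again. Abbe and Sandon \cite{AS} keep the Boolean rule and view it as a block model with $2^t$ blocks, obtaining exact recovery at logarithmic degree for fixed $t$. G\"obel, Ruff and Schiller \cite{GRS} recover polynomially many \emph{random} overlapping cliques in a dense graph. Message passing for the closely related problem of Boolean matrix completion is studied experimentally in \cite{RPG}.

For arbitrary overlaps, the best approach we know of in the literature is to apply norm-based bounds for binary matrices \cite{SS,DPBW} to the matrix $G$ that counts the clusters containing each pair. This matrix has rank at most $t$, its support is $\Rr$, and its nuclear norm is the sum of the cluster sizes $k_i$. The noise term in such bounds is $k_0\|G\|_\star=k_0\sum_ik_i$. For disjoint clusters this is at most $k_0\sqrt{t|\Rr|}$. With overlaps it can be larger by a factor $\sqrt t$, which costs a factor $t$ in the degree. We show that no better choice of $G$ avoids this loss.

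Our main result is that the loss can nevertheless be removed. For \emph{every} family of $t$ clusters, we recover $\Rr$ with
\begin{equation}
O\big(k_0\sqrt{t|\Rr|}\big)
\end{equation}
errors, in time $2^{O(t)}\poly(n)$. The guarantee is informative only if $t\le np$, so the algorithm runs in polynomial time throughout the regime $np=O(\log n)$. Borrowing the names of \cite{OH}, we call it the ``intelligent approach'', because it is given $p$, $q$ and $|\Rr|$. Our ``blind approach'' allows every cluster its own unknown density.

Both methods cover $\Rr$ in rounds. They charge a candidate cluster only for the part of it that is \emph{still uncovered}, whereas the nuclear norm charges for its whole size. The resulting charge is not convex, but it can be replaced by a convex one after guessing $O(t)$ nodes of the cluster. This guess is in the spirit of the fingerprints of Kleitman and Winston \cite{KW} and of exhaustive sampling \cite{AKK}. The use of Grothendieck's inequality for sparse graphs is due to Gu\'edon and Vershynin \cite{GV}. The piecewise linear loss and the peeling in the blind approach resemble the algorithm of \cite{DGT} for noisy halfspaces.

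\section{Basic Definitions and Notations}
The nodes are $[n]=\{1,\dots,n\}$. The clusters $\C_1,\dots,\C_t$ are arbitrary subsets of $[n]$, and $t\le n$. They cover the region $\Rr=\bigcup_i\C_i\times\C_i$, whose indicator matrix is $R$. We write $\e_\C$ for the indicator vector of $\C$, $\e_v$ for a coordinate vector, and $\e$ for the vector of all ones. Let $G_i=\e_{\C_i}\e_{\C_i}^T$, so that $G=\sum_iG_i$.

For matrices, $\ip XY=\sum_{u,v}X_{uv}Y_{uv}$, $X\circ Y$ is the entrywise product, and $\su(X)$ is the sum of the entries. Errors are measured off the diagonal, so from now on $\|X\|_1=\sum_{u\ne v}|X_{uv}|$. Inequalities and expressions such as $1-X$, $X_+$ and $\min(X,1)$ are entrywise, while $X\succeq0$ means positive semidefinite. A \emph{weight matrix} is a symmetric matrix with entries in $[0,1]$ and zero diagonal. The letters $c,C$ denote positive absolute constants.

\begin{define}[Overlapping Cluster Model]\label{model}
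Let $0\le q<p_i\le1$ for $i\le t$. Each pair $u\ne v$ is an edge independently with probability
\[
P_{uv}=\max\big(\{q\}\cup\{p_i:u,v\in\C_i\}\big).
\]
The adjacency matrix is $A$. The model is \emph{homogeneous} if every $p_i$ equals the same $p$.
\end{define}

For disjoint clusters this is the model of \cite{OH}. In the homogeneous model we use $k_0$ from (\ref{k0}), together with
\begin{equation}
\bar k=\sqrt{\frac{|\Rr|}{t}},\qquad d=\frac{n^2}{k_0^2}=\frac{n(p-q)^2}{p}.
\end{equation}
For disjoint clusters of equal size, $\bar k$ is that size. If $q/p$ is bounded away from $0$ and $1$, then $d$ is the average degree up to a constant factor. Note that $k_0^2\ge n$.

Exact recovery is impossible in general. The two clusters $K\cup\{u\}$, $K\cup\{v\}$ and the single cluster $K\cup\{u,v\}$ give models that differ on just one pair. We therefore count misclassified pairs.

\section{Proposed Convex Programs}
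Both algorithms maintain a weight matrix $U$, where $U_{uv}$ is the fraction of the pair $(u,v)$ that is still uncovered. Initially $U_{uv}=1$ for all $u\ne v$. Below, $C_0\ge1$ is the absolute constant of Lemma \ref{noise}.

\subsection{Localizing the Nuclear Norm}
\begin{define}[Localized Sets]\label{local}
Given a weight matrix $U$ and a budget $s>0$, put $\Sigma=\su(1-U)$ and $D=\lceil\Sigma/s\rceil$. Draw $2n\lceil e^{20D}\rceil$ independent sequences $(v_1,\dots,v_{14D})$. The terms are independent, and each equals $v$ with probability $\Sigma^{-1}\sum_u(1-U_{uv})$. Let $\HH$ be the list of the vectors
\begin{equation}\label{hdef}
h=\frac{2s}{k}\,\e+\frac{k'}{l}\sum_{i=1}^lU\e_{v_i}
\end{equation}
over all drawn sequences and all integers $1\le l\le14D$, $1\le k\le n$, $0\le k'\le k$. For $h\in\HH$ define
\begin{align}
\Psi_h(\xi)&=2\ip h\xi+\sum_u\big((U\xi)_u-2h_u\big)_+,\\
\LL_h&=\{L\succeq0:\ 0\le L\le1,\ \Psi_h(\diag L)\le10s\}.
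\end{align}
Finally, let $\LL(U,s)=\bigcup_{h\in\HH}\LL_h$.
\end{define}

Each $\LL_h$ is convex, and $|\HH|=2^{O(D)}\poly(n)$. The vector $h$ is a guess for $U\e_\C$. The first term of $\Psi_h(\diag L)$ is a nuclear norm of $L$ with node weights $2h_u$, and the second term penalizes a guess that is too small. We will show that $\LL(U,s)$ contains every cluster with at most $s$ uncovered pairs, however large the cluster is. Yet it correlates with noise no more than a nuclear norm ball of radius $O(\sqrt s)$ does. A fresh list is drawn in every round.

\subsection{Blind Approach}
The inputs are $t$, an upper bound $p\ge\max_ip_i$, and an accuracy $\eps$ with $1/\eps$ an integer. We go through the levels $\la=1-\eps,1-2\eps,\dots,0$ in this order. Each level has one round for each $j=0,1,\dots$ such that $s_j>\eps n^2/t$, where
\begin{equation}\label{blindpar}
s_j=\Big(1-\frac\eps2\Big)^jn^2,\qquad \bar s_j=\max\Big\{s_j,\frac{n^2}t\Big\},\qquad \nu_j=\frac{\eps s_j}6,\qquad \rho_j=\frac{C_0^2\,n\bar s_j}{p\,\nu_j^2}.
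\end{equation}
Each unordered pair is independently assigned to at most one round, and to round $(\la,j)$ with probability $\rho_j$. In that round, let $\rho'\ge\rho_j$ be the probability of this assignment given that the pair was not assigned earlier. Put $Y=A/(p\rho')$ on the pairs of the round and $Y=0$ elsewhere. With the list $\HH$ for $(U,\bar s_j)$, solve
\begin{align}\label{blind}
&\max_{\{L_h,y_h\}}\ \ip{U\circ(Y-\la)}{L}-\ip{U}{(L-1)_+}-2\nu_j\sum_hy_h\\
\nonumber&\text{subject to}\\
\nonumber&\qquad L=\sum_{h\in\HH}L_h,\qquad y_h\ge0,\qquad L_h\in y_h\LL_h\quad\text{for all }h\in\HH.
\end{align}
Let $\Delta=U\circ\min(L,1)$. Replace $U$ by $U-\Delta$, and then set $U$ to zero on the pairs of the round. The output is $\hat P=pF$, where $F$ is the sum of $\la\Delta$ over all rounds.

\subsection{Intelligent Approach}
This method is for the homogeneous model. The inputs are $p$, $q$, a bound $\omega\ge|\Rr|$, and a parameter $m=2^J\le t$ that controls the running time. For $0\le j\le J$ put
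\begin{equation}\label{intelpar}
s_j=2^{-j}\omega,\qquad w_j=\frac{2^{-(J-j)/4}}7,\qquad \nu_j=\frac{C_0k_0\sqrt{s_j}}{w_j},\qquad
\tau_j=\begin{cases}s_j/2&j<J,\\2\nu_J&j=J.\end{cases}
\end{equation}
Note that $\sum_jw_j\le1$. Lemma \ref{clone} turns $A$ into independent matrices $Y_0,\dots,Y_J$, each with mean $1-R$ off the diagonal. In round $j=0,\dots,J$ we solve, over symmetric $W$,
\begin{align}\label{intel}
&\max_W\ \su(W)\\
\nonumber&\text{subject to}\\
\nonumber&\qquad0\le W\le U,\\
\nonumber&\qquad\ip WL\le\tau_j\quad\text{for all }L\in\LL(U,s_j)\text{ with }\ip{U\circ Y_j}L\le\nu_j,
\end{align}
and replace $U$ by $W$. In words, we cover as little as possible while leaving at most $\tau_j$ uncovered pairs in anything that looks like a cluster. At the end, $\hat R_{uv}=1$ if $U_{uv}<1/2$, and $\hat R_{uv}=0$ otherwise.

There are two exceptional cases in which we simply output $\hat R=0$. The first is that
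\begin{equation}\label{gamma}
\gamma=7C_0k_0\sqrt{m/\omega}
\end{equation}
exceeds $1/28$. The second is that $\su(1-U)>3\omega$ at the start of some round.

\medskip
\noindent\textbf{Remark:} Problems (\ref{blind}) and (\ref{intel}) are semidefinite programs of size $|\HH|\poly(n)$. For (\ref{intel}), dualize the maximization of $\ip WL$ for each $h$; a small multiple of $I+\e\e^T$ is strictly feasible there. We treat the programs as solved exactly. The proofs use optimality only through comparison with explicit feasible points, so inverse polynomial accuracy would change only the constants.

\section{Main Results}
\begin{thm}[Main Result for Intelligent Approach]\label{thm1}
Consider the homogeneous model with arbitrary clusters and arbitrary $0\le q<p\le1$. The intelligent approach runs in time $2^{O(m)}\poly(n)$, and with probability at least $1-4n^2e^{-n}$,
\begin{equation}\label{mainbound}
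\|\hat R-R\|_1\le C\,k_0\,t\sqrt{\omega/m}.
\end{equation}
In particular, if $t/2<m\le t$, the choices $\omega=|\Rr|$ and $\omega=n^2$ give respectively
\begin{equation}
\frac{\|\hat R-R\|_1}{|\Rr|}\le C\,\frac{k_0}{\bar k}\qquad\text{and}\qquad\frac{\|\hat R-R\|_1}{n^2}\le C\sqrt{\frac td}.
\end{equation}
\end{thm}

There are no logarithmic factors, so the theorem applies at bounded degree. Nothing is assumed about the cluster sizes, their intersections, or the number of clusters containing a node.

\begin{cor}[Result for Partially Observed Graphs and Matrices]
If each pair is observed independently with probability $r$, Theorem \ref{thm1} holds with $k_0/\sqrt r$ in place of $k_0$.

Moreover, let $M\in\{0,1\}^{n\times n}$ be the Boolean OR of $t$ binary rank one matrices. Suppose each entry is independently revealed with probability $r$ and flipped with known probability $\eta<1/2$. If
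\[
rn^2\ge\frac{C\,nt}{\eps^2(1-2\eta)^2},
\]
then with high probability all but $\eps n^2$ entries of $M$ are recovered in time $2^{O(t)}\poly(n)$.
\end{cor}
\begin{proof}
Recording unobserved pairs as non-edges replaces $(p,q)$ by $(rp,rq)$. For the second claim, take the rows and columns as $2n$ nodes and the revealed ones as edges, so that $p=r(1-\eta)$ and $q=r\eta$. Each rank one term gives a cluster. Add the set of rows and the set of columns as two further clusters, and generate the edges inside them with probability $p$.
\end{proof}

\begin{thm}[Main Result for Blind Approach]\label{thm2}
Consider Definition \ref{model} with arbitrary clusters and unknown $q<p_i\le p$. If $np\ge Ct/\eps^7$, then with probability at least $1-4n^2e^{-n}$ the blind approach returns, in time $2^{O(t)}\poly(n)$, a matrix with
\begin{equation}
\|\hat P-P\|_1\le12\,\eps\,p\,n^2.
\end{equation}
\end{thm}

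Thus, if $\min_ip_i-q$ is a constant fraction of $p$, thresholding $\hat P$ in the middle of that gap recovers $\Rr$ with $O(\eps n^2)$ errors.

The next theorem shows that degree of order $t$ is necessary. It also shows that the trivial bound $\|G\|_\star\le tn$ is essentially the best possible, even if $G$ may be replaced by any matrix that roughly separates $\Rr$ from its complement.

\begin{thm}[Converse Results]\label{thm3}\leavevmode
\begin{itemize}
\item[(a)] Let $2\le t\le n/2$ and $q<p\le1/2$. For every estimator there are $t$ clusters such that, in the homogeneous model, $\E\|\hat R-R\|_1\ge\frac1{16}e^{-3d/t}n^2$.
\item[(b)] For every $0<\eta<1$ there are arbitrarily large $t$, and for each of them arbitrarily large $n$, with a family of $t$ clusters for which every real matrix $L$ satisfies
\begin{equation}\label{hinge}
\sum_{u\ne v}\Big[R_{uv}(1-L_{uv})_++(1-R_{uv})(L_{uv})_+\Big]\le\frac{n^2}4\quad\Longrightarrow\quad\|L\|_\star\ge t^{1-\eta}n.
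\end{equation}
\end{itemize}
\end{thm}

By Theorems \ref{thm1} and \ref{thm3}(a), in this range of parameters an error of $o(n^2)$ is achievable for all families of clusters \emph{if and only if} $d/t\to\infty$. Part (b) applies to every decomposition $R=L+S$ with $\|S\|_1\le n^2/4$. It implies that an error bound of the form $k_0\|L\|_\star$ is vacuous on these instances unless $d\ge t^{2-2\eta}$.

The dependence on the accuracy is a computational matter. Our last result is conditional on the testing form of the conjecture of Decelle, Krzakala, Moore and Zdeborov\'a \cite{DKMZ}; see \cite{HS,SW} for supporting low degree lower bounds.

\begin{hyp}
Fix a symmetric $K\times K$ matrix $Q$ with positive entries whose rows all have mean $\bar d$. Suppose the eigenvalues of $Q/K$ on $\e^\perp$ are smaller than $\sqrt{\bar d}$ in absolute value. Give the nodes independent uniform labels $x_u\in[K]$, and join $u,v$ independently with probability $Q_{x_ux_v}/n$. Then no polynomial time test distinguishes this graph from $G(n,\bar d/n)$ with error probability tending to zero.
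\end{hyp}

\begin{thm}[Computational Converse]\label{thm4}
Assume Hypothesis KS. Fix $0<\eps<c$ and $t\ge c^{-1}\log(1/\eps)$. In neither of the following settings does a polynomial time algorithm achieve $\|\hat R-R\|_1\le\eps n^2$ with probability $1-o(1)$ on all instances with $t$ clusters.
\begin{itemize}
\item[(a)] The homogeneous model with $p=2q$ and a fixed $d\le c\,t/(\eps^2\log(1/\eps))$.
\item[(b)] Edges are independent, with probability $\frac{a}{4n}$ outside $\Rr$ and arbitrary probabilities in $[\frac{7a}{12n},\frac an]$ on $\Rr$, for a fixed $a\le\big(ct/\log(1/\eps)\big)^{c\log(1/\eps)}$.
\end{itemize}
\end{thm}

Since $t$ is fixed here, the theorem rules out every running time $f(t)\poly(n)$. Theorem \ref{thm1} succeeds at $d=Ct/\eps^2$, so part (a) is tight up to the factor $\log(1/\eps)$.

Part (b) describes a partially observed graph whose edge probabilities exceed $1/2$ on $\Rr$ and are below $1/2$ elsewhere. This is the condition on the densities in the blind result of \cite{OH}. With overlaps, it no longer suffices at any degree $\poly(t/\eps)$. So Theorem \ref{thm2} needs some rule for the intersections, such as the maximum in Definition \ref{model}. For disjoint clusters, Moitra, Perry and Wein \cite{MPW} showed that seemingly helpful changes can shift the information theoretic threshold.

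\section{Future Extensions and Conclusion}
\subsection{Future Extensions}
\subsubsection{Running time}
We do not know whether degree $O(t)$ can be reached in time $\poly(n,t)$. Theorem \ref{thm1} gives a tradeoff: for constant accuracy and $Ct\le d\le t^2$, time $2^{O(t^2/d)}\poly(n)$ is enough. Theorem \ref{thm3}(b) is an obstacle for nuclear norm bounds only, and is not a lower bound for all algorithms.

\subsubsection{From the region to the clusters}
The region does not determine the clusters, but one can find clusters that explain it. Assigning a subset of $[t]$ to each node so as to agree with $\hat R$ is a constraint satisfaction problem on pairs, with an alphabet of size $2^t$. For fixed $t$ and $\eps$, additive approximation schemes \cite{AKK,FK} therefore give $t$ clusters whose region differs from $\Rr$ on at most $2\|\hat R-R\|_1+\eps n^2$ pairs. It would be useful to know the weakest separation condition under which these must be close to the planted clusters.

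\subsection{Final Comments}
The size condition for disjoint clusters remains sufficient for approximate recovery under arbitrary overlaps, once the size is read as $\sqrt{|\Rr|/t}$. The exponential rank noticed in \cite{OH} has no effect on the number of edges required. In our algorithms, $2^t$ appears only in the running time.

\section{Proof of Theorem \ref{thm1}}
We first prove two properties of $\LL(U,s)$, which are used again in Section \ref{secblind}.

\subsection{The localized sets contain the clusters}
\begin{lem}\label{complete}
Let $U$ be a weight matrix, and let $\C\subseteq[n]$ satisfy $\e_\C^TU\e_\C\le s$. Then $\e_\C\e_\C^T\in\LL(U,s)$ with probability at least $1-e^{-n}$.
\end{lem}
\begin{proof}
We need an $h\in\HH$ with $\Psi_h(\e_\C)\le10s$. Let $k=|\C|$; the case $k=0$ is trivial. If $k^2\le4s$, take $k'=0$ in (\ref{hdef}). Then $(U\e_\C)_u\le k\le2h_u$ for all $u$, so $\Psi_h(\e_\C)=4s$.

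Now suppose $\delta=s/k^2<1/4$. Let $\C'=\{v\in\C:(U\e_\C)_v\le k/2\}$ and $k'=|\C'|$. Markov's inequality gives $k-k'\le2s/k\le k/2$. Put
\[
b=\frac{4\Sigma}{k^2},\qquad l=2+\Big\lceil\frac{8\ln b}\delta\Big\rceil.
\]
Since $\Sigma\ge k^2-s$, we have $b\ge3$. Also $1/\delta=4\Sigma/(bs)\le4D/b$. Hence $l\le9\ln b/\delta\le36D\ln b/b$, which gives
\begin{equation}\label{lbound}
l\le14D,\qquad l\ln b\le20D.
\end{equation}

\noindent\textbf{At least half of the tuples in $(\C')^l$ are good:} Let $v_1,\dots,v_l$ be independent and uniform in $\C'$. Put $X_u=\frac1l\sum_iU_{uv_i}$ and $a_u=\E X_u=(U\e_{\C'})_u/k'$. The vector (\ref{hdef}) has $h_u=2s/k+k'X_u$. Since $(U\e_\C)_u\le k'a_u+2s/k$,
\[
(U\e_\C)_u-2h_u\le k'(a_u-2X_u)-2s/k.
\]
The right side is at most $k'a_u$, and it is positive only if $a_u\ge\delta$ and $X_u\le a_u/2$.

For an average $X$ of $l$ independent $[0,1]$ variables with mean $a$, Hoeffding's inequality \cite[Theorem 1]{Ho} states that $\Prob(X\le a/2)\le\phi(a)^l$, where
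\[
\phi(a)=2^{a/2}\Big(\frac{1-a}{1-a/2}\Big)^{1-a/2}.
\]
The usual Chernoff estimate is $\phi(a)\le e^{-a/8}$. Also $\phi(a)\le2\sqrt{1-a}$, because the fraction is at most $\min\{1,2(1-a)\}$ and its exponent is at least $1/2$. We use the second estimate for two factors and the first for the remaining $l-2$. This gives
\[
\Prob(X_u\le a_u/2)\le4(1-a_u)\,b^{-a_u/\delta}.
\]
As $\ln b\ge1$, we have $ab^{-a/\delta}\le\delta/b$ for $a\ge\delta$. Therefore
\[
\E\sum_u\big((U\e_\C)_u-2h_u\big)_+\le\frac{4\delta}b\sum_uk'(1-a_u)\le\frac{4\delta\Sigma}b=s.
\]
Moreover $2\ip h{\e_\C}=4s+2k'\sum_{u\in\C}X_u$, and the last term has mean $2\e_\C^TU\e_{\C'}\le2s$. So $\Psi_h(\e_\C)-4s$ is nonnegative with mean at most $3s$. By Markov's inequality, $\Psi_h(\e_\C)\le10s$ for at least half of the tuples.

\noindent\textbf{A good tuple is drawn:} For $v\in\C'$ we have $\sum_u(1-U_{uv})\ge k/2$. Thus a term in Definition \ref{local} equals $v$ with probability at least $k/(2\Sigma)\ge1/(bk')$. By (\ref{lbound}), each drawn sequence starts with a good tuple with probability at least $b^{-l}/2\ge e^{-20D}/2$. All of them fail with probability at most $e^{-n}$.
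\end{proof}

\subsection{The localized sets do not fit the noise}
\begin{lem}\label{noise}
There is an absolute constant $C_0\ge1$ with the following property. Fix $U$, $s$ and $\HH$, and let $n\le\kappa^2\le s$. Let $Z$ be symmetric with zero diagonal and independent centered entries above it, such that
\[
|Z_{uv}|\le2\kappa^2/n,\qquad\E Z_{uv}^2\le2\kappa^2/n.
\]
Then, with probability at least $1-e^{-n}$, every $L\in\LL(U,s)$ satisfies $|\ip{U\circ Z}L|\le C_0\kappa\sqrt s$.
\end{lem}
\begin{proof}
Fix $h\in\HH$. For $\xi,\xi'\in[0,1]^n$,
\begin{equation}\label{cross}
\xi'^TU\xi\le\sum_u\xi'_u\Big[2h_u+\big((U\xi)_u-2h_u\big)_+\Big]\le\Psi_h(\xi')+\Psi_h(\xi).
\end{equation}
The function $\Psi_h$ is convex, is nondecreasing in each coordinate, and vanishes at $0$. Hence
\[
K_h=\{x\in[-1,1]^n:\Psi_h(x\circ x)\le10s\}
\]
is a convex body, and it is invariant under sign changes of the coordinates.

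For fixed $x,y\in K_h$,
\[
x^T(U\circ Z)y=\sum_{u<v}U_{uv}Z_{uv}(x_uy_v+x_vy_u).
\]
The terms are independent, centered, and bounded by $4\kappa^2/n$. By (\ref{cross}), their total variance is at most
\[
\frac{4\kappa^2}n(x\circ x)^TU(y\circ y)\le\frac{80\kappa^2s}n.
\]
By Bernstein's inequality, with probability at least $1-e^{-z}$ the sum is at most
\begin{equation}\label{bern}
\sqrt{160\kappa^2sz/n}+3\kappa^2z/n.
\end{equation}

By the volume argument, $K_h$ contains a $1/4$-net in its own norm with at most $9^n$ points. The supremum of a bilinear form over $K_h\times K_h$ is at most twice its maximum over pairs of net points. Take $z=n+\ln(81^n|\HH|)$. Since $s\ge n$, we have $D\le n$, and so $z=O(n)$. A union bound, (\ref{bern}) and $\kappa\le\sqrt s$ show that with probability at least $1-e^{-n}$,
\begin{equation}\label{netbound}
\sup_{x,y\in K_h}x^T(U\circ Z)y\le C\kappa\sqrt s\qquad\text{for all }h\in\HH.
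\end{equation}

Finally, let $L\in\LL_h$ and $\xi=\diag L$. Write $L_{uv}=\sqrt{\xi_u\xi_v}\,\ip{g_u}{g_v}$ with unit vectors $g_u$. Grothendieck's inequality (see \cite{GV}) states that for every real matrix $M$,
\[
\Big|\sum_{u,v}M_{uv}\ip{g_u}{g_v}\Big|\le2\max_{\sigma,\sigma'\in\{\pm1\}^n}\sigma^TM\sigma'.
\]
Apply it with $M_{uv}=U_{uv}Z_{uv}\sqrt{\xi_u\xi_v}$. All the vectors $(\sigma_u\sqrt{\xi_u})_u$ lie in $K_h$, so (\ref{netbound}) finishes the proof.
\end{proof}

\subsection{Splitting the graph}
The following is a weighted form of the graph cloning of Brennan, Bresler and Huleihel \cite{BBH}.

\begin{lem}\label{clone}
From $A$, $p$ and $q$ one can generate in polynomial time independent symmetric matrices $Y_0,\dots,Y_J$ with independent entries above the diagonal. For $u\ne v$, the variable $(Y_j)_{uv}-(1-R_{uv})$ is centered, and both its absolute value and its variance are at most $2(k_0/w_j)^2/n$.
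\end{lem}
\begin{proof}
Let $Q_1$ and $Q_0$ be the product laws on $\{0,1\}^{J+1}$ whose $j$th coordinates have means $p/2$ and $(p-w_j(p-q))/2$ respectively. Comparing coordinate by coordinate and using $\sum_jw_j\le1$,
\[
Q_0\ge Q_1\prod_j\Big(1-w_j\frac{p-q}p\Big)\ge\frac qp\,Q_1,\qquad
Q_1\ge Q_0\prod_j\big(1-w_j(p-q)\big)\ge\frac{1-p}{1-q}\,Q_0.
\]
Hence
\[
K_1=\frac{(1-q)Q_1-(1-p)Q_0}{p-q},\qquad K_0=\frac{pQ_0-qQ_1}{p-q}
\]
are probability distributions, on a set of size $2m$. They satisfy $pK_1+(1-p)K_0=Q_1$ and $qK_1+(1-q)K_0=Q_0$.

Independently for each pair, draw $(B_0,\dots,B_J)$ from $K_{A_{uv}}$. Its law is $Q_{R_{uv}}$. Put $(Y_j)_{uv}=(p-2B_j)/(w_j(p-q))$. The mean is $1-R_{uv}$. Both the variance and the deviation from the mean are at most $2p/(w_j(p-q))^2=2(k_0/w_j)^2/n$.
\end{proof}

\subsection{Analysis of one round}
Write $Z_j=Y_j-(1-R)$ off the diagonal.

\begin{lem}\label{round}
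Suppose that in round $j$ we have $2\nu_j\le\tau_j$, all $G_i$ lie in $\LL(U,s_j)$, and $|\ip{U\circ Z_j}L|\le\nu_j$ on $\LL(U,s_j)$. Then the solution $W$ of (\ref{intel}) satisfies
\[
\ip W{G_i}\le\tau_j\quad\text{for all }i,\qquad\qquad\ip{U-W}{1-R}\le\frac{2\nu_j}{\tau_j}\ip WR.
\]
\end{lem}
\begin{proof}
Since $G_i$ is supported on $\Rr$, we have $\ip{U\circ Y_j}{G_i}=\ip{U\circ Z_j}{G_i}\le\nu_j$. So $\ip W{G_i}\le\tau_j$ is one of the constraints.

Every $L$ that appears in a constraint satisfies
\[
\ip{U\circ(1-R)}L=\ip{U\circ Y_j}L-\ip{U\circ Z_j}L\le2\nu_j.
\]
Consider
\[
W'=\Big(1-\frac{2\nu_j}{\tau_j}\Big)W\circ R+U\circ(1-R).
\]
Then $0\le W'\le U$. Since $L\ge0$, we get $\ip{W'}L\le(\tau_j-2\nu_j)+2\nu_j=\tau_j$ for each such $L$. Thus $W'$ is feasible, and $\su(W')\le\su(W)$ is the second claim.
\end{proof}

\subsection{Final step}
\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
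Every round that is executed has $D\le3m$, which gives the running time. If $\gamma>1/28$, the error of $\hat R=0$ is at most $\omega\le28\gamma\omega$, and (\ref{mainbound}) follows from $m\le t$. So assume $\gamma\le1/28$. From (\ref{intelpar}) and (\ref{gamma}),
\begin{equation}\label{ratio}
\nu_j/s_j=\gamma\,2^{-(J-j)/4}.
\end{equation}
In particular $2\nu_j\le\tau_j$ and $n\le(k_0/w_j)^2\le s_j\le\omega$ for all $j$.

Let $U_j$ be the weight matrix at the start of round $j$. We show by induction on $j\le J$ that
\begin{equation}\label{induct}
\ip{U_j}{G_i}\le s_j\quad\text{for all }i,\qquad\ip{U_0-U_j}{1-R}\le4\gamma\omega\sum_{j'<j}2^{-(J-j')/4}\le28\gamma\omega.
\end{equation}
For $j=0$ this holds because $|\C_i|^2\le|\Rr|\le\omega$. Suppose it holds for $j$. Then
\[
\su(1-U_j)\le n+|\Rr|+28\gamma\omega\le3\omega,
\]
so round $j$ is executed. The matrix $Y_j$ is independent of $U_j$ and of the list. By Lemma \ref{complete}, and Lemma \ref{noise} with $\kappa=k_0/w_j$, the hypotheses of Lemma \ref{round} hold except with probability $(t+1)e^{-n}$. If $j<J$, that lemma gives (\ref{induct}) for $j+1$, by (\ref{ratio}) and $\ip WR\le\omega$.

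In the last round, Lemma \ref{round} and $R\le\sum_iG_i$ give
\[
\ip{U_{J+1}}R\le t\tau_J,\qquad\ip{U_J-U_{J+1}}{1-R}\le t\tau_J,\qquad\text{where }\tau_J=2\gamma\omega/m.
\]
A misclassified pair contributes at least $1/2$ to $\ip{U_{J+1}}R$ or to $\ip{U_0-U_{J+1}}{1-R}$. Therefore
\[
\|\hat R-R\|_1\le56\gamma\omega+4t\tau_J\le\frac{64\gamma\omega t}m=448\,C_0\,k_0\,t\sqrt{\omega/m}.
\]
The total failure probability is at most $(J+1)(t+1)e^{-n}\le4n^2e^{-n}$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{secblind}
Let $f=P/p$, with zero diagonal. We treat the background as one more cluster, $\C_0=[n]$ with $p_0=q$. The plan is to show that $F$ is rarely much smaller than $f$, and that $\su(F)\le\su(f)$.

\subsection{The sampling is well defined}
By (\ref{blindpar}) and summation of geometric series, the rounds of one level satisfy
\[
\sum_j\rho_j\le\frac{36C_0^2n}{p\eps^2}\sum_j\Big(\frac1{s_j}+\frac{n^2}{ts_j^2}\Big)\le\frac{144\,C_0^2\,t}{\eps^5np}.
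\]
There are $1/\eps$ levels. If $np\ge144C_0^2t/\eps^7$, a pair is therefore assigned to some round with probability at most $\eps$. Since each $\rho_j\ge1/n$, there are at most $n$ rounds. In each of them $D\le t$, which gives the running time.

Fix a round and condition on the earlier rounds. The matrix $U$ is then fixed, and it is supported on the pairs not assigned earlier. On those pairs the entries of $Y$ are independent with mean $f$. Their values and second moments are at most $1/(p\rho_j)=\kappa^2/n$, where $\kappa=\nu_j/(C_0\sqrt{\bar s_j})$. We have $n\le\kappa^2\le\bar s_j$. So Lemma \ref{noise} shows that, except with probability $e^{-n}$,
\begin{equation}\label{blindnoise}
|\ip{U\circ(Y-f)}L|\le\nu_j\qquad\text{for all }L\in\LL(U,\bar s_j).
\end{equation}

\subsection{Analysis of one round}
\begin{lem}\label{blindround}
Assume (\ref{blindnoise}). Then (\ref{blind}) has a maximizer, and $\la\su(\Delta)\le\ip\Delta f$. Moreover, if $p_i/p\ge\la+\eps$ and $G_i\in\LL(U,\bar s_j)$, then
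\[
\ip{U-\Delta}{G_i}\le(1-\eps)\ip U{G_i}+3\nu_j.
\]
\end{lem}
\begin{proof}
We have $L=\min(L,1)+(L-1)_+$ and $f-\la\le1$. With (\ref{blindnoise}), this shows that the objective at any feasible point is at most
\[
\ip{U\circ(f-\la)}{\min(L,1)}-\nu_j\sum_hy_h.
\]
The zero solution has value $0$. So we may restrict to $\sum_hy_h\le n^2/\nu_j$, a maximizer exists, and it satisfies $\ip\Delta{f-\la}\ge0$.

Now let $G_i\in\LL_h$. Since $\LL_h$ is convex, adding $G_i$ to $L_h$ and $1$ to $y_h$ preserves feasibility. On $\C_i\times\C_i$ this increases $(L-1)_+$ by exactly $\min(L,1)$. Optimality gives
\[
\ip{U\circ(Y-\la)}{G_i}-\ip\Delta{G_i}-2\nu_j\le0.
\]
Off the diagonal, $f\ge\la+\eps$ on $\C_i\times\C_i$. So the first term is at least $\eps\ip U{G_i}-\nu_j$, and the claim follows.
\end{proof}

\subsection{Final step}
\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Fix a level $\la$ and a cluster with $p_i/p\ge\la+\eps$. We claim that $\ip U{G_i}\le s_j$ at the start of round $j$ of this level. This is trivial for $j=0$. If it holds for $j$, then $G_i\in\LL(U,\bar s_j)$ by Lemma \ref{complete}, except with probability $e^{-n}$. Lemma \ref{blindround} then gives the bound $(1-\eps)s_j+3\nu_j=s_{j+1}$ for the next round. Consequently $\ip U{G_i}\le\eps n^2/t$ at the end of the level.

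For each $i$ with $p_i/p\ge\eps$, let $\la_i$ be the largest level not exceeding $p_i/p-\eps$, and let $U^{(i)}$ be the weight matrix at the end of that level. Consider a pair $u\ne v$ that is assigned to no round, and let $\C_i$ be the densest cluster containing it. If $p_i/p<\eps$, then $f_{uv}-F_{uv}\le\eps$. Otherwise, a fraction $1-U^{(i)}_{uv}$ of the pair was covered at levels at least $\la_i$, so
\[
F_{uv}\ge\la_i\big(1-U^{(i)}_{uv}\big)\ge f_{uv}-2\eps-U^{(i)}_{uv}.
\]
By a Chernoff bound, at most $2\eps n^2$ ordered pairs are assigned to a round, except with probability $e^{-\eps n^2/6}\le e^{-n}$. Hence
\[
\su\big((f-F)_+\big)\le2\eps n^2+2\eps n^2+(t+1)\frac{\eps n^2}t\le6\eps n^2.
\]

The matrices $\Delta$ of all rounds sum to at most $1$ entrywise. Summing the first claim of Lemma \ref{blindround} over the rounds therefore gives $\su(F)\le\su(f)$. It follows that
\[
\|F-f\|_1\le2\su\big((f-F)_+\big)\le12\eps n^2.
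\]
The total failure probability is at most $(n(t+2)+1)e^{-n}\le4n^2e^{-n}$.
\end{proof}

\section{Proof of Theorem \ref{thm3}}
\begin{proof}[\textbf{Proof of part (a)}]
Take disjoint sets $V_1,\dots,V_{t-1}$ of size $k=\lfloor n/(2(t-1))\rfloor$, and let $V_0$ consist of the other nodes. Then $|V_0|\ge n/2$ and $(t-1)k\ge n/4$. Draw independent fair bits $b_{u,i}$ for $u\in V_0$ and $1\le i<t$, and put
\[
\C_i=V_i\cup\{u\in V_0:b_{u,i}=1\},\qquad\C_t=V_0.
\]
For $v\in V_i$ we have $R_{uv}=b_{u,i}$. This bit affects the law of the graph only through the $k$ pairs between $u$ and $V_i$.

Since $p\le1/2$,
\[
H=(\sqrt p-\sqrt q)^2+(\sqrt{1-q}-\sqrt{1-p})^2\le\frac{5(p-q)^2}{4p}=\frac{5d}{4n}\le1.
\]
The Hellinger affinity between the two possible laws of these $k$ pairs is
\[
\alpha=(1-H/2)^k\ge e^{-kH}\ge e^{-5d/(4t)}.
\]
By Le Cam's inequality, any guess of $b_{u,i}$ is wrong with probability at least $\alpha^2/4\ge e^{-3d/t}/4$. There are at least $n^2/4$ ordered pairs between $V_0$ and its complement. So the bound holds on average over the bits, and hence for some choice of them.
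\end{proof}

\begin{proof}[\textbf{Proof of part (b)}]
Alon, Moitra and Sudakov \cite[Theorem 2.6]{AMS} proved that for every $\eta>0$ there are arbitrarily large $N$, and graphs on $[N]$ with $(1-o(1))\binom N2$ edges, whose edge sets split into $k\le N^{1+\eta}$ induced matchings $M_1,\dots,M_k$. Let $B\ge k$ be a power of two, and let $H_1,\dots,H_k\in\{\pm1\}^B$ be distinct columns of a Hadamard matrix.

The nodes are the pairs $(x,a)\in[N]\times[B]$, so $n=NB$. For each $i\le k$ and each sign $\sigma$, form a cluster from the nodes $(x,a)$ such that $M_i$ covers $x$ and $H_i(a)=\sigma$. Thus $t=2k$.

Let $xy$ be an edge of $M_i$. The matchings are induced and edge disjoint, so no other matching covers both $x$ and $y$. Hence $(x,a)$ and $(y,a')$ share a cluster exactly when $H_i(a)H_i(a')=1$. Define
\[
X=\sum_{i=1}^k\ \sum_{(x,y):\,xy\in M_i}(\e_x\otimes H_i)(\e_y\otimes H_i)^T.
\]
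The entries of $X$ lie in $\{0,\pm1\}$ and its diagonal is zero. The entries $+1$ are in $\Rr$, and the entries $-1$ are outside $\Rr$. In each nonzero block at least half of the entries are $+1$, so there are at least $(1-o(1))n^2/2$ such entries. If $L$ satisfies the left side of (\ref{hinge}), then $\ip XL\ge n^2/5$ for large $N$.

Each pair $(x,i)$ occurs at most once as a left factor in the sum, and at most once as a right factor. The vectors $\e_x\otimes H_i$ are orthogonal with norm $\sqrt B$. So $X$ has spectral norm $B$, and
\[
\|L\|_\star\ge\frac{\ip XL}B\ge\frac{nN}5\ge t^{1-\eta}n
\]
for large $N$.
\end{proof}

\section{Proof of Theorem \ref{thm4}}
We construct cluster models that are block models below the Kesten--Stigum threshold. The product used for part (b) is a form of quiet planting, as for planted satisfiability in \cite{FPV}.

\subsection{The clusters}
Let $\ell_0=\log_4(1/(10\eps))$, and let $z$ be the largest power of two with $\ell_0z^2\le t$. For small $c$ we have $z\ge8$, and $z^2>t/(4\ell_0)$.

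Choose $g=3z/4+1$ of the $z+1$ directions in the plane $\mathbb F_z^2$. Put $N_{xy}=0$ if $x,y$ lie on a common line in a chosen direction, and $N_{xy}=1$ otherwise. Each row of $N$ has mean
\[
\theta=\frac{z-1}{4z}\in\Big[\frac15,\frac14\Big].
\]
As a function of $x-y$, the matrix $1-N$ is the sum of the indicators of $g$ lines through the origin, minus $g-1$ times the indicator of the origin. A nontrivial additive character is trivial on at most one of these lines. So the eigenvalues of $N$ on $\e^\perp$ are $g-1$ and $g-1-z$, and those of $N/z^2$ have absolute value at most $1/z\le\theta$.

Let $\ell$ be the largest integer with $\theta^\ell\ge10\eps$. Then $c\log(1/\eps)\le\ell\le\ell_0$ and $\theta^{\ell-1}<250\eps$. Give each node a uniform label in $(\mathbb F_z^2)^\ell$, so that $K=z^{2\ell}$. For each coordinate and each line in a chosen direction, form a cluster from the nodes whose label has that coordinate on that line. There are $\ell gz\le t$ clusters, and we add empty ones to reach $t$. As a function of the labels, $1-R=N^{\otimes\ell}$.

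\subsection{The edge probabilities}
For part (a), let $a=4d$ and
\[
Q=a\Big(1-\frac12N^{\otimes\ell}\Big).
\]
This is the homogeneous model with $p=2q=a/n$. The eigenvalues of $2Q/K$ on $\e^\perp$ have absolute value at most $a\theta^{\ell-1}/z<250a\eps/z$.

For part (b), let
\[
Q=a\Big(\frac34-\frac12\Big(\frac{N-\theta}{1-\theta}\Big)^{\otimes\ell}\Big).
\]
The tensor power equals $1$ outside $\Rr$. On $\Rr$ its absolute value is at most $\theta/(1-\theta)\le1/3$. So the probabilities $Q/n$ are as required. The tensor power annihilates $\e$, and the eigenvalues of $2Q/K$ on $\e^\perp$ have absolute value at most $a(4/(3z))^\ell$.

In both cases $Q\le a$ everywhere, $Q\le a/2$ outside $\Rr$, and the rows of $Q$ have a common mean $\bar d\ge3a/4$. For small $c$, the assumed bounds on $d$ and $a$ make both eigenvalue bounds smaller than $\sqrt a\le\sqrt{2\bar d}$. Thus Hypothesis KS applies to $2Q$.

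\subsection{Final step}
\begin{proof}[\textbf{Proof of Theorem \ref{thm4}}]
Suppose the algorithm exists. We use it to distinguish the block model $2Q$ from $G(n,2\bar d/n)$. Send each edge of the input to one of two graphs $A'$ and $A''$ by a fair coin. Run the algorithm on $A'$, and let $O$ be the set of pairs $u\ne v$ with $\hat R_{uv}=0$. Declare ``block model'' if $|O|\ge\theta^\ell n^2/2$ and the density of $A''$ on $O$ is below $2a/(3n)$.

Condition on the labels and on $A'$, which has $O(n)$ edges with high probability. Each non-edge of $A'$ is independently an edge of $A''$, with probability $(1+o(1))Q_{x_ux_v}/n$ in the block model and $(1+o(1))\bar d/n$ in the null model. When $|O|\ge\theta^\ell n^2/2$, Chebyshev's inequality shows that with high probability the density of $A''$ on $O$ is within $o(1/n)$ of its mean.

In the null model that mean is at least $(3/4-o(1))a/n$, so the test is correct with high probability.

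In the block model, $A'$ is an instance of the cluster problem, and $(\theta^\ell+o(1))n^2$ pairs lie outside $\Rr$. With high probability the algorithm makes at most $\eps n^2\le\theta^\ell n^2/10$ errors. Then $|O|\ge\frac45\theta^\ell n^2$, and at most $1/8$ of $O$ lies in $\Rr$. The mean density on $O$ is at most $(5/8+o(1))a/n$, so the test is again correct with high probability. This contradicts Hypothesis KS.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.
\bibitem{AMS} N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. arXiv:1111.0253.
\bibitem{AV} B. Ames and S. Vavasis. Nuclear norm minimization for the planted clique and biclique problems. \emph{Math. Program.} 129, 2011.
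\bibitem{AGHK} A. Anandkumar, R. Ge, D. Hsu and S. Kakade. A tensor approach to learning mixed membership community models. \emph{J. Mach. Learn. Res.} 15, 2014.
\bibitem{AKK} S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel. Universality of computational lower bounds for submatrix detection. COLT 2019.
\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma and J. Wright. Robust principal component analysis? \emph{J. ACM} 58, 2011.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{CX} Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.
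\bibitem{DPBW} M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. arXiv:1209.3672.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
\bibitem{DGT} I. Diakonikolas, T. Gouleakis and C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC 2015.
\bibitem{FK} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem{GRS} A. G\"obel, J. Ruff and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165, 2016.
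\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HS} S. Hopkins and D. Steurer. Bayesian estimation from few samples: community detection and related problems. arXiv:1710.00264.
\bibitem{KW} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41, 1982.
\bibitem{MV} J. Majmudar and S. Vavasis. Provable overlapping community detection in weighted graphs. arXiv:2004.07150.
\bibitem{MPW} A. Moitra, W. Perry and A. Wein. How robust are reconstruction thresholds for community detection? arXiv:1511.01473.
\bibitem{OH} S. Oymak and B. Hassibi. Finding dense clusters via ``low rank $+$ sparse'' decomposition. arXiv:1104.5186.
\bibitem{RPG} S. Ravanbakhsh, B. P\'oczos and R. Greiner. Boolean matrix factorization and noisy completion via message passing. arXiv:1509.08535.
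\bibitem{SW} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC 2025.
\bibitem{SS} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT 2005.
\end{thebibliography}

\end{document}
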